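\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{[\![#1]\!]}

\begin{document}
\title{\Large Guarded Distributed Swarm Learning: Convergence Without Trajectory Assumptions and Optimal Round Complexity on Non-i.i.d. Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed swarm learning algorithm CB-DSL of Fan, Wang, Huo and Tian, workers combine gradient steps with particle swarm updates, and only the best-scoring worker uploads its model. The known $O(1/T)$ rate assumes bounds on the angles and lengths of the velocities that the algorithm generates. We show that the rate fails without such assumptions, and we restore it by adding two scalar tests, called guards. The guarded algorithm converges on smooth non-convex losses against any number of Byzantine workers. This holds throughout the mean-square stability region of the swarm weights, and that region is sharp up to its boundary. For non-i.i.d. data, we also use best-worker selection to track the population gradient. With $U$ workers, full local gradients and exact scores, the squared gradient of the population loss then decays as $O(\sqrt U/T)$ at every honest worker. No bound on heterogeneity is needed, and one vector is uploaded per round. The resulting round complexity is optimal among linear-span protocols with one upload per round, even those that face no attackers. Mini-batch noise and score bias enter the bounds through explicit terms.
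\end{abstract}

\begin{IEEEkeywords}
Distributed swarm learning, particle swarm optimization, Byzantine attacks, non-i.i.d. data, convergence analysis, round complexity.
\end{IEEEkeywords}

\section{Introduction}
An edge learning system has little uplink bandwidth, its devices hold different data, and some of them may be malicious. Fan \emph{et al.}~\cite{cbdsl} proposed CB-DSL to meet these three difficulties together. Each worker adds the inertia and attraction terms of particle swarm optimization (PSO) to its gradient step, and scores the result on a shared dataset. The parameter server (PS) collects the scores, asks for the best model only, and verifies it.

Their main result \cite[Theorem 1]{cbdsl} is the bound
\begin{equation}\label{eq:old}
\frac1T\sum_{t=1}^T\E\|\nabla F_i(w_{i,t})\|^2\le\frac{F(w_{i,0})-F(w^*)}{T\Phi_E},
\end{equation}
where $F_i$ and $w_{i,t}$ are the loss and model of worker $i$, and $F$ is the population loss. It is assumed that three velocity vectors keep their angles with the gradient, and their lengths relative to it, within fixed bounds at all times. The number $\Phi_E$ is built from these bounds and must be positive. None of this can be checked before the algorithm is run. Moreover, attackers do not appear in the analysis, and on non-i.i.d. data a small $\nabla F_i$ says little about $\nabla F$.

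This paper replaces \eqref{eq:old} by guarantees whose hypotheses concern only the losses and the parameters.
\begin{itemize}
\item We add two guards to CB-DSL that leave its model update and its messages unchanged. For all mean-square stable swarm weights and any number of attackers, we bound the population gradient at every honest worker (Theorem~\ref{th:1}). For i.i.d. data with exact gradients and scores, this is the $O(1/T)$ rate of \eqref{eq:old} with no trajectory assumption.
\item We show that best-worker selection can carry out variance reduction without knowing which workers are honest. This extends the $O(1/T)$ rate to arbitrarily heterogeneous data (Theorem~\ref{th:2}). The number of rounds matches an attack-free lower bound (Theorem~\ref{th:3}).
\item We prove that neither guard can be dropped and that the stability region is sharp (Proposition~\ref{pr:neg}). For convex i.i.d. problems and small weights, the original algorithm converges without guards (Proposition~\ref{pr:cvx}).
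\end{itemize}

Section II discusses earlier work and Section III describes the algorithm. Sections IV and V state the convergence results, Section VI examines the need for the hypotheses, and Section VII concludes. The proofs are in the appendices.

\emph{Notations:} $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c$ and $C$, without subscripts, denote positive constants that depend at most on the swarm parameters $(c_0,\delta_1,\delta_2)$ and may change between lines.

\section{Related Work}
Later analyses of swarm learning also make assumptions on the trajectory. The multi-worker scheme of \cite{mdsl} obtains $O(1/T)$ under angle and length bounds like those of \cite{cbdsl}. The decentralized scheme of \cite{cddsl} assumes a bounded swarm perturbation and reaches a neighborhood whose size is set by the heterogeneity. For PSO itself, the stability region below comes from Poli's analysis with frozen attractors \cite{poli}; see also \cite{cleghorn}. Global convergence has been studied for mean-field models \cite{huang}. In our setting the swarm is finite and an adversary can move the attractor. The guards are a cumulative form of the sufficient-decrease test, which was applied to evolution strategies in \cite{diouane}.

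Without trusted information, attackers and heterogeneity together force a nonzero error \cite{bucketing}. Partial participation is treated in \cite{malinovsky} for an honest majority. Zeno \cite{zeno} tolerates a Byzantine majority by scoring updates with a validation loss and a quadratic penalty, and our score \eqref{eq:Q} has this form. The closest non-convex guarantee we know is that of AutoBant \cite{bant}. There all workers upload in every round, and the bound is $O(T^{-1/2})$ plus terms for heterogeneity and for the error of the trial loss, which is sampled from one device. AutoBant allows the honest set to vary, and its noise term improves with the number of honest workers. We do not pursue these two features.

Without attackers, variance reduction finds an $\eps$-stationary point with $O(U+\sqrt U\eps^{-2})$ uploads, or $O(\eps^{-3})$ under bounded heterogeneity \cite{spider,page}. Refinements under second-order similarity are given in \cite{jiang}. Theorem~\ref{th:2} attains these orders against any number of attackers, which to our knowledge is new. Its tracker combines the nested schedule of \cite{snvrg} with the greedy averaging argument of Maurey and Jones \cite{jones}. The $\sqrt U$ oracle lower bound for individually smooth finite sums is due to Peng, Tang and Jia \cite{peng}. Theorem~\ref{th:3} adapts their construction to swarm protocols, in which all workers compute in every round and scalar messages are free.

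\section{Distributed Swarm Learning}
There are $U$ workers, of which an unknown nonempty set $\cH$ is honest. The goal is a stationary point of
\begin{equation}
\textbf{P1:}\qquad\min_{w\in\mathbb R^D}F(w),\qquad F=\frac1{|\cH|}\sum_{i\in\cH}F_i .
\end{equation}
Worker $i\in\cH$ can compute a mini-batch gradient $G_i(w;\xi)$ with mean $\nabla F_i(w)$. All nodes can evaluate the loss $S(w)$ on the shared scoring dataset. As in \cite{cbdsl}, only values of $S$ are used. The other workers may collude and send anything. They know everything except future random draws, and each new draw is independent of the past.

\subsection{The CB-DSL Iteration}
Let $p_{i,t}$ be the personal best model of worker $i$, let $g_t$ be the global best, and put $v_{i,t}=w_{i,t}-w_{i,t-1}$. The update is
\begin{equation}\label{eq:upd}
w_{i,t+1}=w_{i,t}+c_0v_{i,t}+c_1(p_{i,t}-w_{i,t})+c_2(g_t-w_{i,t})-\alpha d_{i,t}.
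\end{equation}
The weights $c_1\sim\mathcal U(0,\delta_1)$ and $c_2\sim\mathcal U(0,\delta_2)$ are independent and are redrawn in each iteration. They may or may not be shared among workers. The initial models are deterministic, with $v_{i,0}=0$, $p_{i,0}=w_{i,0}$ and $S(g_0)\le S(w_{i,0})$.

In the original algorithm, $d_{i,t}=G_i(w_{i,t};\xi)$, and $p_{i,t}$ is the lowest-scoring past model of worker $i$. The PS replaces $g_t$ by the lowest-scoring verified model whenever that score is below $S(g_t)$.

\subsection{Two Guards}
Fix $\rho\ge0$ and an allowance $\Gamma\ge\rho\max_{i\in\cH}\|w_{i,0}-g_0\|^2$. A common initial model permits $\Gamma=0$. Define the budget
\[
B(w)=\Gamma+S(g_0)-S(w).
\]
The guards permit long moves as long as this budget covers them.

\emph{Global guard.} A model $w$ is an admissible successor of $g_t$ if
\begin{equation}\label{eq:gg}
S(w)<S(g_t)\quad\text{and}\quad\rho\sum_{r=1}^t\|g_r-g_{r-1}\|^2+\rho\|w-g_t\|^2\le B(w).
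\end{equation}

\emph{Personal guard.} Let $\tilde p$ be the lower-scoring of $p_{i,t}$ and $w_{i,t+1}$. The worker sets $p_{i,t+1}=\tilde p$ if
\begin{equation}\label{eq:pg}
\rho\sum_{r=0}^t\|p_{i,r}-g_r\|^2+\rho\|\tilde p-g_{t+1}\|^2\le B(g_{t+1}),
\end{equation}
and $p_{i,t+1}=g_{t+1}$ otherwise.

With local gradients, Algorithm~\ref{alg} follows the same path as CB-DSL until a budget is first exceeded. For $\rho=0$ it is CB-DSL.

\begin{algorithm}[htb]
\caption{Guarded CB-DSL}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE Set $d_{i,t}=G_i(w_{i,t};\xi)$ (\emph{local gradients}), or obtain $d_{i,t}$ from Section III-C (\emph{tracking}).
\STATE Each worker applies \eqref{eq:upd} and reports $S(w_{i,t+1})$ if $w_{i,t+1}$ satisfies \eqref{eq:gg}.
\STATE The PS requests the model with the lowest report and checks its score and \eqref{eq:gg}. If the check fails, it removes that worker and tries the next report.
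\STATE The PS broadcasts the verified model as $g_{t+1}$. If there is none, $g_{t+1}=g_t$.
\STATE Each worker updates its personal best by \eqref{eq:pg}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Gradient Tracking by Best-Worker Selection}
Selection can be applied to gradient estimates as well as to models. Fix a tolerance $\tau>0$, which may be arbitrarily small.

A \emph{contest} of length $k$ at a point $g$, with random proposals $Z_i$, starts from $z_0=0$. In step $l=1,\dots,k$, worker $i$ draws a fresh $Z_i$, forms $z=((l-1)z_{l-1}+Z_i)/l$, and reports
\begin{equation}\label{eq:Q}
Q(z)=\|z\|^2-\frac{2\,[S(g+\eta z)-S(g)]}{\eta},\qquad\eta=\frac{\tau^2}{2kL\|z\|^2},
\end{equation}
with $Q(0)=0$. The PS requests the vector with the lowest report, checks the report as in line 4, and broadcasts the verified vector as $z_l$. The output is $z_k$.

Let $N$ be a power of two. Put $b_0=0$ and $b_j=\min\{\log_2N,\lfloor3b_{j-1}/2\rfloor+1\}$, and let $J$ be the first index with $b_J=\log_2N$. Thus $J=O(\log\log N)$ as $N\to\infty$. Set
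\[
n_j=N2^{-b_j},\qquad k_j=\lceil N2^{-7b_{j-1}/4}\rceil .
\]
The tracker stores vectors $z^0,\dots,z^J$. In iteration $t$ it renews, in increasing order of $j$, every $z^j$ for which $n_j$ divides $t$.
\begin{itemize}
\item $z^0$ is the output of a contest of length $N$ at $g_t$ with $Z_i=G_i(g_t;\xi)$.
\item For $j\ge1$, $z^j$ is the output of a contest of length $k_j$ at $g_t$ with
\[
Z_i=z^{j-1}+G_i(g_t;\xi)-G_i(g_{t'};\xi),\qquad t'=n_{j-1}\lfloor t/n_{j-1}\rfloor .
\]
\end{itemize}
All workers then use $d_{i,t}=z^J$.

If $N\ge U$ and full local gradients are available, $z^0$ may instead be renewed by a \emph{sweep}. The workers upload $\nabla F_i(g_t)$ in turn. The PS takes an orthonormal basis $(o_l)$ of the span of the received vectors and sets
\[
z^0=\sum_l\frac{S(g_t+\eta o_l)-S(g_t)}{\eta}\,o_l,\qquad\eta=\frac{2\tau}{L\sqrt U}.
\]

\emph{Communication efficiency.} A \emph{round} consists of at most one scalar report per worker, one accepted upload and one broadcast. With local gradients, an iteration is one round.

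\emph{Byzantine robustness.} A failed check removes an attacker. Hence at most $U-|\cH|$ uploads are rejected in the whole run, and we count these apart from the rounds. Attackers that pass every check remain in the system, and the theorems cover them.

\section{Convergence Analysis}
\subsection{Assumption and Definition}
\begin{assumption}\label{as:1}
The functions $S$ and $F_i$, $i\in\cH$, are $L$-smooth, $S$ is bounded below, and $\|\nabla S(w)-\nabla F(w)\|\le\kappa$ for all $w$.
\end{assumption}
\begin{assumption}\label{as:2}
$\E\|G_i(w;\xi)-\nabla F(w)\|^2\le\zeta^2$ for all $w$ and $i\in\cH$.
\end{assumption}
Thus $\kappa$ is the bias of the scoring set, and $\zeta$ covers both heterogeneity and mini-batch noise. Define
\[
\Delta=\Gamma+S(g_0)-\inf S,\qquad m=\frac{\delta_1+\delta_2}2,\qquad s^2=\frac{\delta_1^2+\delta_2^2}{12}.
\]
Here $m$ and $s^2$ are the mean and variance of $c_1+c_2$. The swarm weights are \emph{stable} if $0\le c_0<1$ and
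\begin{equation}\label{eq:stab}
(1+c_0)s^2<(1-c_0)\,m\,(2+2c_0-m).
\end{equation}
For $\delta_1=\delta_2$ this is the region $0<\delta_1+\delta_2<24(1-c_0^2)/(7-5c_0)$ of \cite{poli}. It contains the customary choice $c_0=0.7298$, $\delta_1=\delta_2=1.4962$.

\subsection{Convergence Bound}
We measure stationarity of the population loss at both the local and the global model:
\[
\mathcal R_{i,T}=\frac1T\sum_{t=0}^{T-1}\E\big[\|\nabla F(w_{i,t})\|^2+\|\nabla F(g_t)\|^2\big].
\]

\begin{theorem}\label{th:1}
For stable weights there are constants $c,C$ with the following property. Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and run Algorithm~\ref{alg} with local gradients, $\rho\ge L$ and $0<\alpha\le c/\rho$. Then, for every attack, every $T\ge1$ and every $i\in\cH$,
\begin{equation}\label{eq:main}
\mathcal R_{i,T}\le C\Big(\frac{\Delta}{\alpha T}+\alpha\rho\zeta^2+\kappa^2\Big).
\end{equation}
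The original CB-DSL with $\alpha\le c/L$ also satisfies \eqref{eq:main}, with $\rho$ replaced by $L$ and $\Gamma$ replaced by
\[
\Gamma_T=L\max_{i\in\cH}\sum_{t=0}^T\E\big[\|g_t-g_{t-1}\|^2+\|p_{i,t}-g_t\|^2\big],\qquad g_{-1}=g_0 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:1}.
\end{proof}

\begin{remark}
For $\rho=L$ and $\alpha=\min\{c/L,\sqrt{\Delta/(L\zeta^2T)}\}$, the guarded bound is
\[
O\big(L\Delta/T+\zeta\sqrt{L\Delta/T}+\kappa^2\big).
\]
It does not depend on $U$, $D$ or the number of attackers, and heterogeneity causes no error floor. The term $\kappa^2$ is unavoidable for a method that accepts only improved scores. Indeed, if $S=w^2/2$, $F=S+\kappa w$ and $g_0=0$, then $g_t$ never moves.
\end{remark}

\begin{remark}
The hypotheses of \cite{cbdsl} bound $v_{i,t}$, $p_{i,t}-w_{i,t-1}$ and $g_t-w_{i,t-1}$ by multiples of $\|\nabla F_i(w_{i,t})\|$. Both differences in $\Gamma_T$ are signed sums of at most three such vectors. So whenever those hypotheses and \eqref{eq:old} hold, $\Gamma_T$ is bounded in $T$. Theorem~\ref{th:1} needs only this consequence, and the guards enforce it.
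\end{remark}

\section{Optimal Round Complexity for the Case of Non-i.i.d. Data}
For $\zeta>0$, Theorem~\ref{th:1} gives the rate $T^{-1/2}$. Tracking improves it under the following condition.

\begin{assumption}\label{as:3}
For all $w,w'$ and $i\in\cH$,
\[
\E\|G_i(w;\xi)-G_i(w';\xi)-\nabla F(w)+\nabla F(w')\|^2\le\ell^2\|w-w'\|^2.
\]
\end{assumption}
For full local gradients this follows from Assumption~\ref{as:1} with $\ell=2L$.

\begin{theorem}\label{th:2}
For stable weights there are constants $c,C$ with the following property. Let Assumptions~\ref{as:1}--\ref{as:3} hold, and run Algorithm~\ref{alg} with tracking, $\rho=L+\ell\sqrt N$ and $\alpha=c/\rho$. Then $T$ iterations take at most $C(T+N)$ rounds, and for every attack and every $i\in\cH$,
\begin{equation}\label{eq:track}
\mathcal R_{i,T}\le C\Big(\frac{(L+\ell\sqrt N)\Delta}{T}+\frac{\zeta^2}{N}+(J+1)^2(\kappa+\tau)^2\Big).
\end{equation}
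If $N\ge U$ and sweeps are used, Assumption~\ref{as:2} is not needed and the term $\zeta^2/N$ is absent.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:2}.
\end{proof}

Take full local gradients, a common initial model and $\Gamma=0$. With sweeps and $U\le N<2U$, smoothness alone gives the rate $O(\sqrt UL\Delta/T)$, up to the last term of \eqref{eq:track}. More generally, let $N_*=\min\{U,1+\zeta^2/\eps^2\}$. Use sweeps if $N_*=U$, and otherwise let $N$ be a large constant multiple of $N_*$, rounded up to a power of two. If $\kappa+\tau\le c\eps/(J+1)$, then $\mathcal R_{i,T}\le\eps^2$ after
\begin{equation}\label{eq:cx}
O\Big(N_*+\frac{(L+\ell\sqrt{N_*})\Delta}{\eps^2}\Big)
\end{equation}
rounds.

To show that \eqref{eq:cx} is optimal, we define a \emph{single-upload span protocol}. Each node holds a linear subspace of $\mathbb R^D$, initially $\{0\}$. In a round, every worker $i$ first adds to its subspace the gradients $\nabla F_i(w)$ at any points $w$ that it held at the start of the round. Then one worker uploads a vector from its subspace, and this vector is added to all subspaces. All choices may be random and may depend on the entire problem instance, so scalar messages and score evaluations are unlimited. CB-DSL and both versions of Algorithm~\ref{alg}, started at $0$ with full gradients, are protocols of this kind.

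\begin{theorem}\label{th:3}
There are absolute constants $c,C$ with the following property. Let $U\ge1$, $L,\Delta,\eps>0$, $0\le\ell\le2L$, $0\le\zeta\le\infty$ and $L\Delta\ge C\eps^2$. In some dimension there is an attack-free instance with full gradients, $S=F$ and $F(0)-\inf F\le\Delta$, satisfying Assumptions~\ref{as:1}--\ref{as:3}, on which every single-upload span protocol needs at least
\[
c\Big(N_*+\frac{(L+\ell\sqrt{N_*})\Delta}{\eps^2}\Big)
\]
rounds before any node holds a point $w$ with $\|\nabla F(w)\|\le\eps$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:3}.
\end{proof}

\begin{remark}
In this model, attackers cost only a constant factor in rounds, plus one rejected upload each.
\end{remark}

\begin{remark}
The theorems also qualify the comparison with FedAvg in \cite[Remark 1]{cbdsl}. FedAvg with one full-gradient step needs $O(L\Delta/\eps^2)$ rounds of $U$ uploads. For unrestricted heterogeneity and small $\eps$, the best single-upload span protocol needs a factor of order $\sqrt U$ more rounds, and saves a factor of order $\sqrt U$ in uploads.
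\end{remark}

\section{Necessity of the Guards and of Stability}
The following examples are one-dimensional and have exact gradients and $S=F$.

\begin{proposition}\label{pr:neg}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\delta_1,\delta_2>0$ and omit the personal guard. There is an attack-free instance with identical smooth bounded losses and a worker $i$ for which $\inf_{t\ge1}\E|F'(w_{i,t})|^2>0$.
\item[(b)] Let $\delta_2>0$ and omit the global guard. There is an instance with identical smooth bounded losses in which one attacker passes every check and keeps $\E|F'(g_t)|^2$ and all $\E|F'(w_{i,t})|^2$, $i\in\cH$, above a positive constant for $t\ge2$.
\item[(c)] Let two honest workers with $F_1=(w-1)^2/2$ and $F_2=(w+1)^2/2$ start at $0$, with or without guards. If $m>0$, the left side of \eqref{eq:old} is not $O(1/T)$. If $0\le c_0\le1$ and \eqref{eq:stab} is strictly reversed, then $\mathcal R_{1,T}$ grows exponentially in $T$ for every sufficiently small $\alpha>0$.
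\end{enumerate}
\end{proposition}

Parts (a) and (b) hold for all $c_0$ and $\alpha$, whether or not the other guard is used. In particular, they apply to the original CB-DSL. Part (c) explains why our theorems bound $\nabla F$ instead of $\nabla F_i$. Convexity rules out the first two examples when the weights are small.

\begin{proposition}\label{pr:cvx}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with $F_i=F=S$ convex. Suppose that $\sqrt{c_0}+\sqrt{\delta_1+\delta_2}<1$, and put $\vartheta=(1-\sqrt{c_0})^2-\delta_1-\delta_2$. For $0<\alpha\le\vartheta/L$, every attack and every $i\in\cH$, the original CB-DSL satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(w_{i,t})\|^2\le\frac{2(1-c_0)(F(w_{i,0})-\inf F)}{\alpha T}+\frac{\alpha L\zeta^2}{\vartheta}.
\]
\end{proposition}
Both propositions are proved in Appendix~\ref{ap:4}.

\section{Conclusion}
Two scalar guards make the convergence of CB-DSL provable from assumptions on the losses alone, for all stable weights and any number of attackers. When best-worker selection also tracks the gradient, the round complexity on non-i.i.d. data is optimal among single-upload span protocols.

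The results have limits. The lower bound concerns span protocols in high dimension. The upper bounds use exact values of $S$ and treat its gradient as unavailable; a node that could train on $S$ would reach the level $\kappa^2$ by itself. We show that the swarm terms preserve the rate, not that they improve it. Finally, we do not know whether the factor $(J+1)^2$ on the score bias in \eqref{eq:track} is necessary.

\appendices
\section{Proof of Theorem~\ref{th:1}}\label{ap:1}
Fix an honest worker and drop its index. Put
\[
x_t=w_t-g_t,\qquad y_t=p_t-g_t,\qquad u_t=g_t-g_{t-1},
\]
with $u_0=0$ and $x_{-1}=x_0=y_0$. Then $v_t=x_t-x_{t-1}+u_t$. For a random sequence $a$, write $\nn{a}^2=\sum_t\E\|a_t\|^2$. The sum runs over $0\le t\le T$ for $x,y,u,v$, and over $0\le t<T$ for all other sequences.

The scores $S(g_t)$ do not increase, so $B(g_t)$ does not decrease. By induction, \eqref{eq:gg} and \eqref{eq:pg} keep both $\rho\sum_{r\le t}\|u_r\|^2$ and $\rho\sum_{r\le t}\|y_r\|^2$ at most $B(g_t)\le\Delta$. Hence
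\begin{equation}\label{eq:G1}
\nn{u}^2\le\Delta/\rho,\qquad\nn{y}^2\le\Delta/\rho .
\end{equation}
We also have
\begin{equation}\label{eq:G2}
\max\{S(g_t),S(p_t)\}\le S(w_t)+\rho\|x_t+u_t\|^2 .
\end{equation}
For $t=0$ this holds by the initialization. Let $t\ge1$. If $w_t$ was admissible, or if $S(w_t)\ge S(g_{t-1})$, then $S(g_t)\le S(w_t)$. Otherwise $w_t$ exceeded the budget, and
\[
\rho\|w_t-g_{t-1}\|^2>B(w_t)-B(g_{t-1})=S(g_{t-1})-S(w_t)\ge S(g_t)-S(w_t).
\]
Since $w_t-g_{t-1}=x_t+u_t$ and $S(p_t)\le\max\{S(w_t),S(g_t)\}$, \eqref{eq:G2} follows.

Below we use the selection rules only through \eqref{eq:G1}, \eqref{eq:G2} and $S(g_t)\le S(g_0)$. The original CB-DSL has these three properties with $\rho=L$ and $\Gamma=\Gamma_T$, and there is nothing to prove if $\Gamma_T=\infty$. So one argument gives both assertions.

The next two lemmas hold for stable weights, $\rho\ge L$ and any square-integrable directions $d_t$ that do not depend on future draws.

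\begin{lemma}\label{le:1}
$\nn{x}^2\le C(\Delta/\rho+\alpha^2\nn{d}^2)$.
\end{lemma}
\begin{proof}
Let $\phi=1+c_0-m$, and let $\epsilon_t$ be the value of $c_1+c_2-m$ in iteration $t$. Then \eqref{eq:upd} becomes
\[
x_{t+1}=\phi x_t-c_0x_{t-1}+r_t-\epsilon_tx_t,\qquad r_t=c_1y_t+c_0u_t-u_{t+1}-\alpha d_t .
\]
Define $h_{-1}=0$, $h_0=1$ and $h_{j+1}=\phi h_j-c_0h_{j-1}$. Stability implies $c_0<1$ and $|\phi|<1+c_0$. Both roots of $z^2-\phi z+c_0$ therefore lie in the open unit disk, and $h_j$ decays geometrically.

Put $\gamma=\sum h_j^2$ and $\gamma'=\sum h_jh_{j+1}$. The recursion gives $(1+c_0)\gamma'=\phi\gamma$ and $\gamma=1+(\phi^2+c_0^2)\gamma-2\phi c_0\gamma'$. Thus
\begin{equation}\label{eq:gamma}
\gamma=\frac{1+c_0}{(1-c_0)\,m\,(2+2c_0-m)},
\end{equation}
and \eqref{eq:stab} says that $s^2\gamma<1$. Solving the recursion for $x$ yields
\[
x_{t+1}=(h_{t+1}-c_0h_t)x_0+\sum_{j=0}^th_{t-j}r_j-\sum_{j=0}^th_{t-j}\epsilon_jx_j .
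\]
By induction each $x_t$ is square-integrable. The vectors $\epsilon_jx_j$ are martingale differences with second moments $s^2\E\|x_j\|^2$, so the last sum has norm at most $s\sqrt\gamma\,\nn{x}$. Young's convolution inequality bounds the norm of the middle sum by $\nn{r}\sum|h_j|$. This step needs no independence, so $u_{t+1}$ may depend on $\epsilon_t$. We obtain
\[
(1-s\sqrt\gamma)\nn{x}\le C\big(\nn{y}+\nn{u}+\alpha\nn{d}\big),
\]
and \eqref{eq:G1} gives the claim.
\end{proof}

\begin{lemma}\label{le:2}
$\displaystyle\sum_{t<T}\E\langle\nabla S(g_t),d_t\rangle\le C\big(\Delta/\alpha+\alpha\rho\nn{d}^2\big)$.
\end{lemma}
\begin{proof}
Write \eqref{eq:upd} as
\[
\alpha d_t=-(w_{t+1}-w_t)-c_0(w_{t-1}-w_t)+c_1(p_t-w_t)+c_2(g_t-w_t).
\]
Take the inner product with $\nabla S(w_t)$, and apply to each of the four terms the inequality
\[
|S(w)-S(w_t)-\langle\nabla S(w_t),w-w_t\rangle|\le\tfrac L2\|w-w_t\|^2 .
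\]
With $S_t=S(w_t)-\inf S$, using \eqref{eq:G2} and $L\le\rho$, we get
\begin{align*}
\alpha\langle\nabla S(w_t),d_t\rangle\le{}&S_t-S_{t+1}+c_0(S_t-S_{t-1})\\
&+C\rho\big(\|v_{t+1}\|^2+\|v_t\|^2+\|x_t\|^2+\|y_t\|^2+\|u_t\|^2\big).
\end{align*}
The first line sums over $t<T$ to $(1-c_0)S_0+c_0S_{T-1}-S_T$. Smoothness gives $\|\nabla S(g_t)\|^2\le2L(S(g_t)-\inf S)\le2L\Delta$, and so
\[
0\le S_t\le\Delta+\|\nabla S(g_t)\|\,\|x_t\|+\tfrac L2\|x_t\|^2\le2\Delta+L\|x_t\|^2 .
\]
Replacing $\nabla S(w_t)$ by $\nabla S(g_t)$ costs at most $\frac L2(\|x_t\|^2+\alpha^2\|d_t\|^2)$ per iteration. Since $\nn{v}\le2\nn{x}+\nn{u}$, it follows that
\[
\alpha\sum_{t<T}\E\langle\nabla S(g_t),d_t\rangle\le2\Delta+C\rho\big(\nn{x}^2+\nn{y}^2+\nn{u}^2+\alpha^2\nn{d}^2\big).
\]
Now apply \eqref{eq:G1} and Lemma~\ref{le:1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Let $A=\nn{\nabla S(g)}^2$, $X=\max_{i\in\cH}\nn{x_i}^2$ and $P=\max_{i\in\cH}\nn{d_i}^2$. These are finite by induction on $t$. Lemma~\ref{le:1} and the inequality $\|\nabla F(w_{i,t})\|\le\|\nabla S(g_t)\|+L\|x_{i,t}\|+\kappa$ give
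\begin{equation}\label{eq:R}
L^2X\le C\big(\rho\Delta+(\alpha\rho)^2P\big),\qquad T\mathcal R_{i,T}\le C\big(A+L^2X+T\kappa^2\big).
\end{equation}
By Assumption~\ref{as:2}, $P\le6(A+L^2X+T\kappa^2)+2T\zeta^2$. For small $\alpha\rho$, this and \eqref{eq:R} imply
\begin{equation}\label{eq:P}
P\le C\big(A+\rho\Delta+T\kappa^2+T\zeta^2\big).
\end{equation}
The conditional mean of $d_{i,t}$, averaged over $\cH$, is $\bar d_t=|\cH|^{-1}\sum_{i\in\cH}\nabla F_i(w_{i,t})$. It satisfies
\[
\langle\nabla S(g_t),\bar d_t\rangle\ge\tfrac12\|\nabla S(g_t)\|^2-\tfrac12\|\bar d_t-\nabla S(g_t)\|^2
\ge\tfrac12\|\nabla S(g_t)\|^2-\kappa^2-\frac{L^2}{|\cH|}\sum_{i\in\cH}\|x_{i,t}\|^2 .
\]
Average Lemma~\ref{le:2} over $\cH$, and use \eqref{eq:R} and $\alpha\rho\le1$. This gives
\[
A\le2T\kappa^2+C\Delta/\alpha+C\alpha\rho P .
\]
Insert \eqref{eq:P}, and choose $c$ so small that the coefficient of $A$ on the right is at most $1/2$. Then
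\[
A\le C(\Delta/\alpha+T\alpha\rho\zeta^2+T\kappa^2).
\]
By \eqref{eq:R} and \eqref{eq:P}, $L^2X$ obeys a bound of the same form, and \eqref{eq:main} follows.
\end{proof}

\section{Proof of Theorem~\ref{th:2}}\label{ap:2}
\begin{lemma}\label{le:3}
Condition on the history before a contest of length $k$ at $g$. Put $\bar z=|\cH|^{-1}\sum_{i\in\cH}\E Z_i$, and suppose that $|\cH|^{-1}\sum_{i\in\cH}\E\|Z_i-\bar z\|^2\le V$. Then, for every attack,
\[
\big(\E\|z_k-\nabla S(g)\|^2\big)^{1/2}\le\|\bar z-\nabla S(g)\|+\sqrt{V/k}+\tau .
\]
\end{lemma}
\begin{proof}
Write $a=\nabla S(g)$ and $\beta=\|\bar z-a\|$. By smoothness, $Q(z)$ differs from $\|z-a\|^2-\|a\|^2$ by at most $L\eta\|z\|^2=\tau^2/(2k)$. Whoever wins step $l$, the value $Q(z_l)$ is at most that of each honest candidate. Therefore $\|z_l-a\|^2$ exceeds the average of $\|z-a\|^2$ over the honest candidates by at most $\tau^2/k$.

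The candidate of worker $i$ satisfies
\[
l(z-a)=(l-1)(z_{l-1}-a)+(\bar z-a)+(Z_i-\bar z).
\]
Averaged over $i\in\cH$, the last term has conditional mean zero. So $R_l=l(\E\|z_l-a\|^2)^{1/2}$ obeys
\[
R_l^2\le(R_{l-1}+\beta)^2+V+k\tau^2,\qquad R_0=0.
\]
Induction gives $R_l\le l\beta+\sqrt{l(V+k\tau^2)}$. Take $l=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
\emph{Tracking error.} Put $t_j=n_j\lfloor t/n_j\rfloor$. Let $z^j_t$ be the value of $z^j$ after the renewals of iteration $t$, and let $e^j_t=z^j_t-\nabla S(g_{t_j})$. Lemma~\ref{le:3} gives
\[
\nn{e^0}\le\sqrt T(\kappa+\zeta/\sqrt N+\tau).
\]
In a sweep, the span of the uploads contains $\nabla F(g_t)$ whatever the attackers send. The projection of $\nabla S(g_t)$ on this span is thus within $\kappa$ of $\nabla S(g_t)$. Each of its at most $U$ coordinates is computed with error at most $L\eta/2=\tau/\sqrt U$. Hence $\nn{e^0}\le\sqrt T(\kappa+\tau)$ in this case.

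Let $j\ge1$. Since $n_j$ divides $n_{j-1}$, the contest that produces $z^j_t$ has
\[
\bar z=z^{j-1}_t+\nabla F(g_{t_j})-\nabla F(g_{t_{j-1}}),\qquad V=\ell^2\|g_{t_j}-g_{t_{j-1}}\|^2 .
\]
In particular, $\|\bar z-\nabla S(g_{t_j})\|\le\|e^{j-1}_t\|+2\kappa$. Because $t-n_{j-1}<t_{j-1}\le t_j\le t$, the Cauchy--Schwarz inequality and \eqref{eq:G1} give
\[
\sum_{t<T}\E\|g_{t_j}-g_{t_{j-1}}\|^2\le n_{j-1}^2\nn{u}^2\le n_{j-1}^2\Delta/\rho .
\]
Lemma~\ref{le:3} and Minkowski's inequality now yield
\[
\nn{e^j}\le\nn{e^{j-1}}+\sqrt T(2\kappa+\tau)+\ell\,\frac{n_{j-1}}{\sqrt{k_j}}\sqrt{\Delta/\rho}.
\]
Here $n_{j-1}/\sqrt{k_j}\le\sqrt N\,2^{-b_{j-1}/8}$, and the $b_j$ are distinct nonnegative integers. Summing over $j$ and using $\ell\sqrt N\le\rho$, we obtain
\begin{equation}\label{eq:e}
\nn{e^J}^2\le C\big(\rho\Delta+T\zeta^2/N+T(J+1)^2(\kappa+\tau)^2\big).
\end{equation}
With sweeps the term in $\zeta$ is absent.

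\emph{Stationarity.} Since $n_J=1$, the common direction is $d_t=\nabla S(g_t)+e^J_t$. It is square-integrable, and
\[
2\langle\nabla S(g_t),d_t\rangle=\|\nabla S(g_t)\|^2+\|d_t\|^2-\|e^J_t\|^2 .
\]
With $A$ and $P$ as in Appendix~\ref{ap:1}, Lemma~\ref{le:2} gives $A+P\le\nn{e^J}^2+C\Delta/\alpha+C\alpha\rho P$. For $\alpha=c/\rho$ with $c$ small, this implies $A+P/2\le\nn{e^J}^2+C\rho\Delta$. The inequalities \eqref{eq:R} hold for any directions, and with \eqref{eq:e} they prove \eqref{eq:track}.

\emph{Rounds.} Model selection uses $T$ rounds, and the renewals of $z^0$ use at most $N\lceil T/N\rceil$. Level $j\ge1$ uses at most $Tk_j/n_j+k_j$ rounds. From $b_j\le3b_{j-1}/2+1$ we get
\[
k_j/n_j\le1/n_j+2^{1-b_{j-1}/4},
\]
and these terms have a bounded sum. Finally, $\sum_jk_j\le CN$.
\end{proof}

\section{Proof of Theorem~\ref{th:3}}\label{ap:3}
The gated chain and the map $q$ below follow \cite{peng}, in the tradition of \cite{carmon}. The cutoff that bounds the heterogeneity is an idea of \cite{arjevani}. All constants in this appendix are absolute.

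\emph{Step 1: a hidden direction.} Let $\mu,\nu_1,\dots,\nu_U$ be an orthonormal basis of $\mathbb R^{U+1}$. For $0<M\le U$, put $e_i=\sqrt M(\nu_i-U^{-1}\sum_j\nu_j)$. Then $\sum_ie_i=0$ and $\|e_i\|^2\le M$. Let $W_I=\operatorname{span}\{\mu+e_i:i\in I\}$. For $z=\sum_{i\in I}\lambda_i(\mu+e_i)$ and $\Lambda=\sum\lambda_i=\langle\mu,z\rangle$,
\[
\|z\|^2=\Lambda^2+M\Big(\sum\lambda_i^2-\Lambda^2/U\Big)\ge M\Lambda^2/|I| .
\]
With $n=\lfloor M/64\rfloor$, it follows that
\begin{equation}\label{eq:angle}
|\langle\mu,z\rangle|\le\|z\|/8\qquad\text{for }z\in W_I,\ |I|\le n .
\end{equation}

\emph{Step 2: the chain.} Fix a smooth nondecreasing function $\omega$ that is $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Put $\psi(a)=\omega(a/2)$, $\chi(a)=1-\omega(a/4)$ and $q(z)=z/\sqrt{1+\|z\|^2}$. For $x=(x_1,\dots,x_K)\in(\mathbb R^{U+1})^K$, let $a_0=1$, $a_k=\langle\mu,q(x_k)\rangle$ and $\sigma_k=\sum_{j\ge k}\omega(a_j)$. Define
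\begin{align*}
f(x)&=\sum_{k=1}^K\Big[\tfrac12\|x_k\|^2-\psi(a_{k-1})(1+a_k)\Big],\\
f_i(x)&=f(x)-\sum_{k=1}^K\psi(a_{k-1})\,\chi(\sigma_k)\,\langle e_i,q(x_k)\rangle .
\end{align*}
The average of the $f_i$ is $f$, and $f(0)-\inf f\le2K$. The map $q$ and its first two derivatives are bounded independently of the dimension. The Hessian of $f$ is block tridiagonal with bounded blocks, so $f$ is $C_1$-smooth for an absolute constant $C_1\ge1$.

The $k$th summand of $f-f_i$ vanishes with all its derivatives outside $O_k=\{a_{k-1}>1/4,\ \sigma_k<1\}$. These sets are disjoint, because on $O_k$ we have $\sigma_j\ge1$ for all $j<k$. Since $\omega\ge0$, we have $\omega'^2\le2\|\omega''\|_\infty\omega$. Hence $\|\nabla\sigma_k\|^2\le C\sigma_k\le C$ on $O_k$. The Hessian of $\sigma_k$ is block diagonal and bounded. After enlarging $C_1$, both the gradient and the Hessian of $f_i-f$ therefore have norm at most $C_1\sqrt M$ everywhere.

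\emph{Step 3: the gradient is large if $a_K<1/2$.} Let $k$ be the first index with $a_k<1/2$, and put $z=x_k$ and $R=\sqrt{1+\|z\|^2}$. Then $\psi(a_{k-1})=1$, and the $k$th block of $\nabla f$ is
\[
z-\theta\big(\mu/R-\langle\mu,z\rangle z/R^3\big)\qquad\text{for some }1\le\theta\le1+2\|\psi'\|_\infty .
\]
If this vector vanishes, then $z=\lambda\mu$ with $\lambda R^3=\theta\ge1$. But $\lambda/R\le1/2$ forces $\lambda R^3\le8/9$. So the vector has no zero with $\langle\mu,q(z)\rangle\le1/2$. Its norm depends continuously on $(\langle\mu,z\rangle,\|z\|,\theta)$ alone and is at least $\|z\|-\theta$. By compactness, $\|\nabla f(x)\|\ge c_*$ for an absolute constant $c_*\in(0,1]$.

\emph{Step 4: progress is slow.} Suppose that $n\ge1$. Let $V(k,I)$ be the subspace of those $x$ with $x_k\in W_I$ and $x_j=0$ for $j>k$. If $x\in V(k,I)$ and $|I|\le n$, then \eqref{eq:angle} gives $a_j<1/8$ for all $j\ge k$. Near such a point, $f_i$ equals a function of $x_1,\dots,x_{k-1}$ plus
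\[
\tfrac12\sum_{j\ge k}\|x_j\|^2-\psi(a_{k-1})\langle\mu+e_i,q(x_k)\rangle .
\]
Hence $\nabla f_i(x)\in V(k,I)$ whenever $i\in I$.

We claim that after $(k-1)n+j$ rounds, where $0\le j<n$, there is a set $I$ with $|I|\le j$ such that the PS holds a subspace of $V(k,I)$ and each worker $i$ holds a subspace of $V(k,I\cup\{i\})$. Gradient evaluations preserve this property, by the previous paragraph. An upload adds its sender to $I$. When $j$ reaches $n$, all subspaces lie in $V(k+1,\emptyset)$. This proves the claim by induction. So before $Kn$ rounds are complete, every point held by any node has $a_K<1/8$.

\emph{Step 5: scaling.} Put $\beta=2\eps/c_*$ and $M=\min\{U,\zeta^2/(C_1\beta)^2\}$. For $r>0$, let $F(w)=\beta rf(w/r)$ with $K=\lfloor\Delta/(2\beta r)\rfloor$. Then $F(0)-\inf F\le\Delta$, and $\|\nabla F\|\ge2\eps$ as long as $a_K<1/2$. We use three instances.

First, take $F_i=F$ and $r=C_1\beta/L$. After $k$ rounds only the first $k$ blocks can be nonzero, so $K\ge cL\Delta/\eps^2$ rounds are needed. If $M<64$, then $N_*\le C$, and this already proves the theorem. Assume from now on that $M\ge64$, so that $M\ge cN_*$ and $n\ge M/128$.

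Second, take $F_i(w)=\frac L2\|w\|^2-2\eps\langle\mu+e_i,w\rangle$. The initial gap is $2\eps^2/L\le\Delta$, the heterogeneity is at most $2\eps\sqrt M\le\zeta$, and Assumption~\ref{as:3} holds for every $\ell\ge0$. Before $n$ rounds are complete, each point held lies in some $W_I$ with $|I|\le n$. By \eqref{eq:angle}, its gradient $Lw-2\eps\mu$ has norm at least $2\eps\sqrt{63/64}>\eps$. So $cM$ rounds are needed.

Third, if $\ell>0$, take $F_i(w)=\beta rf_i(w/r)$ with $r=4C_1\beta\sqrt M/\ell$. By Step 2, each $F_i$ is $(\ell/2)$-smooth, hence $L$-smooth, and Assumptions~\ref{as:2} and~\ref{as:3} hold. If $K\ge1$, Step 4 shows that $Kn\ge c\ell\sqrt M\Delta/\eps^2$ rounds are needed. If $K=0$ or $\ell=0$, then $\ell\sqrt M\Delta/\eps^2\le CM$, and the second instance covers this term.

The hardest of the three instances gives the stated bound. \qed

\section{Proofs of Propositions~\ref{pr:neg} and~\ref{pr:cvx}}\label{ap:4}
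\begin{proof}[Proof of Proposition~\ref{pr:neg}]
(a) Take $F(w)=-\cos w$, $w_{1,0}=g_0=0$ and $w_{2,0}=2\pi$. Both points are global minimizers, so almost surely $g_t=0$ and $p_{2,t}=2\pi$ for all $t$. One of these points is at distance at least $\pi$ from $w_{2,t}$. Condition on the past and on the weight attached to the other point. Then $w_{2,t+1}$ is uniform on an interval of length at least $\pi\min\{\delta_1,\delta_2\}$. The mean of $\sin^2$ over such intervals has a positive infimum.

(b) Let $\varphi$ be smooth and supported in $[-1,1]$, with $\varphi(0)=1$. Put
\[
F(w)=\cos w-3\sum_{k\ge1}\varphi(w-2^k\pi),
\]
and start all workers at $0$, so that $w_{i,1}=0$. Call the intervals $2^k\pi+[-1,1]$ wells. Outside the wells, $F=\cos w\ge-1$. Every well has the profile $\Psi(a)=\cos a-3\varphi(a)$, with $\Psi(0)=-2$ and $\Psi(1)>0$. There is therefore an interval on which $\Psi<-1$ and $\Psi'\ge\eta_0>0$. Choose $a_1>a_2>\cdots$ in this interval.

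The attacker offers $2^{k_t}\pi+a_t$ as $g_t$ and reports its true score. The offer wins as long as no honest worker has entered a well. Given the past and $c_1$, the point $w_{i,t+1}$ is then uniform on an interval of length $\Lambda=\delta_2|g_t-w_{i,t}|$. The attacker can make $\Lambda$ arbitrarily large through the choice of $k_t$. Any interval of large length $\Lambda$ meets $O(\log\Lambda)$ wells, and $|\sin|\ge1/2$ on a fraction of it that tends to $2/3$.

So $k_t$ can be chosen to meet two conditions. Some honest worker next enters a well with probability at most $2^{-t-2}$. Each honest worker has $|F'(w_{i,t+1})|\ge1/2$ with probability at least $1/2$. With probability at least $3/4$, no honest worker ever enters a well. Hence $\E|F'(g_t)|^2\ge3\eta_0^2/4$ and $\E|F'(w_{i,t+1})|^2\ge3/32$ for all $t\ge1$.

(c) The unique minimizer of $S$ is $0$, so $p_{i,t}=g_t=0$ for all $t$. With $\epsilon_t$ as in Lemma~\ref{le:1}, worker 1 follows
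\[
w_{t+1}=(1+c_0-m-\alpha)w_t-c_0w_{t-1}+\alpha-\epsilon_tw_t .
\]
An $O(1/T)$ bound in \eqref{eq:old} would give $\sum_t\E(w_t-1)^2<\infty$, and so $\E w_t\to1$. Taking expectations and limits in the recursion would then give $m=0$.

Now let \eqref{eq:stab} be strictly reversed, which implies $s>0$. For small $\alpha$ it remains reversed with $m+\alpha$ in place of $m$. Define $h_j$ as in Lemma~\ref{le:1}, with this replacement. Either a characteristic root has modulus at least one and $\sum h_j^2=\infty$, or \eqref{eq:gamma} applies. In both cases there is an $n$ with $\varrho=s^2\sum_{j\le n}h_j^2>1$. Orthogonality of martingale differences gives
\[
\E w_{t+1}^2\ge s^2\sum_{j\le t}h_{t-j}^2\,\E w_j^2 .
\]
Thus $Y_T=\sum_{t\le T}\E w_t^2$ satisfies $Y_{T+n+1}\ge\varrho Y_T$ and $Y_1=\alpha^2$. Since $F'(w)=w$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cvx}]
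Drop the index $i$. Put $\lambda=\sqrt{c_0}$ and $\eta=\alpha/\vartheta\le1/L$. As is usual for momentum methods, we introduce an extrapolated point, here $z_t=w_t+\lambda v_t/(1-\lambda)$. Then $w_{t+1}=\lambda w_t+(1-\lambda)z_{t+1}$, and \eqref{eq:upd} gives
\[
z_{t+1}=\lambda z_t+\frac{c_1p_t+c_2g_t+(\delta_1+\delta_2-c_1-c_2)w_t+\vartheta(w_t-\eta d_t)}{1-\lambda}.
\]
This is a convex combination. Under any attack, $F(p_t)$ and $F(g_t)$ are at most $F(w_t)$. Conditionally on the past,
\[
\E F(w_t-\eta d_t)\le F(w_t)-\tfrac\eta2\big(\|\nabla F(w_t)\|^2-L\eta\zeta^2\big).
\]
Let $V_t=F(w_t)+\lambda F(z_t)$. Convexity gives $V_{t+1}\le\lambda F(w_t)+F(z_{t+1})$, and Jensen's inequality for $z_{t+1}$ then gives
\[
\E V_{t+1}\le\E V_t-\frac{\alpha}{2(1-\lambda)}\big(\E\|\nabla F(w_t)\|^2-L\eta\zeta^2\big).
\]
Sum over $t<T$ and use $V_0-V_T\le(1+\lambda)(F(w_0)-\inf F)$.
\end{proof}

\end{document}
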